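\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Column shifts for Shifted CholeskyQR and their optimality under entrywise Gram errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifted CholeskyQR adds a multiple of the identity to the Gram matrix of $X\in\RR^{m\times n}$. Fan, Guan and Qiao reduced this shift by bounding the entries of the Gram error with the largest column norm $[X]_g$. We ask how well any method can do under such errors, and find that it suffices to use one shift per column. If the computed Gram matrix is positive semidefinite, every preconditioner that keeps $\norm{Q}_2\le1$ under all admissible errors is matched by a diagonal shift, in every singular value, within the sharp factor $\sqrt{\pi/2}$.

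We then construct a shift. Let $\eps=(m+n+1)\uu$, with $\uu$ the unit roundoff and $n\eps$ small. Let $1/\kappa_g$ be the relative distance to rank deficiency in $[\cdot]_g$, and let $\nu\le n$ be the numerical nullity. From the Gram matrix alone we compute a diagonal shift with $\kappa_2(Q)=O(1+\sqrt{\nu\eps}\,\kappa_g)$, provided $n^{3/2}\uu\kappa_g\le1/3$. For $m\ge n^{3/2}$ it gives a stable QR factorization with three Gram products whenever $\sqrt\nu\,\eps\kappa_g$ is below an absolute constant. Only $O(n^3)$ of the operations may need doubled precision. Up to a constant, this range contains the known range of Shifted CholeskyQR3, and it can be $n$ times larger.

For large $\kappa_g$, the first bound is of the best worst-case order that a deterministic method can obtain from one Gram matrix. Under worst-case entrywise errors, and for $\nu$ at least of order $\log n$, two Gram matrices cannot deterministically give a well-conditioned basis beyond our range, apart from a logarithmic factor.
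\end{abstract}

\section{Introduction}
Orthogonalizing the columns of a tall matrix is a basic step in Krylov methods, eigensolvers and low-rank approximation. On parallel machines its cost is often decided by the number of global reductions. This favors algorithms that work through the Gram matrix.

\subsection{CholeskyQR and the error in the Gram matrix}
Let $X=[X_1,\dots,X_n]\in\RR^{m\times n}$ have rank $n$. CholeskyQR forms $B=X^\top X$, factors $B=R^\top R$ and sets $Q=XR^{-1}$. One such pass needs one reduction. Write
\[
\eps=(m+n+1)\uu ,
\]
where $\uu$ is the unit roundoff. Two passes, known as CholeskyQR2, give a stable QR factorization if $8\sqrt{n\eps}\,\kappa_2(X)\le1$ \cite{Yamamoto}. The restriction comes from the rounding error in $B$, whose standard bound is
\begin{equation}\label{eq:gram}
|b_{ij}-X_i^\top X_j|\le\gamma_m\norm{X_i}_2\norm{X_j}_2,\qquad \gamma_m=\frac{m\uu}{1-m\uu}.
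\end{equation}

\subsection{The scalar shift and its limits}
To avoid breakdown, Fukaya, Kannan, Nakatsukasa, Yamamoto and Yanagisawa \cite{Fukaya} factor $B+sI$ in the first pass, with $s=11n\eps\norm X_2^2$. Followed by CholeskyQR2, this is Shifted CholeskyQR3. Fan, Guan and Qiao \cite{FGQ} observed that \eqref{eq:gram} involves only column norms. With
\[
[X]_g=\max_j\norm{X_j}_2,\qquad p=[X]_g/\norm X_2,
\]
they obtained the following result.

\begin{lemma}[The scalar shift based on columns \cite{FGQ}]\label{lem:FGQ}
If $s=11n\eps[X]_g^2\le[X]_g^2/100$ and $4.89\,pn^2\uu\,\kappa_2(X)\le1$, then the shifted pass gives $\kappa_2(Q)\le3.24\sqrt{1+s/\sigma_n(X)^2}$. For large $\kappa_2(X)$, the resulting sufficient condition for Shifted CholeskyQR3 is
\begin{equation}\label{eq:old}
n\eps\,p\kappa_2(X)\le1/86 .
\end{equation}
\end{lemma}

Later work adapts the scalar to sparse matrices \cite{GFsparse}, to probabilistic error models \cite{GFprob} and to a Q-less algorithm \cite{BMM}. Other methods obtain more information about $X$ than \eqref{eq:gram} provides. They use an LU factorization \cite{Terao}, a random sketch \cite{Balabanov,GCI} or mixed precision \cite{Yamazaki,CMS,LiuFasi}.

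The stated aim of \cite{FGQ} is an optimal shift, and its authors also ask how $[\cdot]_g$ relates to conditioning. Lemma~\ref{lem:FGQ} is only an upper bound. It does not say whether a shift is the right way to use $B$, which condition number governs the problem, or whether the factor $n$ in \eqref{eq:old} is needed.

\subsection{Contributions of this work}
We answer these three questions for errors that are bounded entry by entry. A \emph{column shift} is a positive diagonal matrix $D=\diag(d_1,\dots,d_n)$, used in place of $sI$.

\begin{definition}[The condition number associated with {$[\cdot]_g$}]
\[
\sigma_g(X)=\min_{x\ne0}\frac{\norm{Xx}_2}{\norm x_1},\qquad \kappa_g(X)=\frac{[X]_g}{\sigma_g(X)}.
\]
\end{definition}
Section~\ref{sec:prop} shows that $\sigma_g(X)$ is the distance to rank deficiency in $[\cdot]_g$, and that
\begin{equation}\label{eq:compare}
p\kappa_2(X)\le\kappa_g(X)\le\sqrt n\,p\kappa_2(X).
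\end{equation}

\begin{definition}[Safe preconditioners]
A symmetric $B$ is \emph{$\eta$-close} to $X$ if all entries of $B-X^\top X$ are at most $\eta$ in modulus. Given $\eta>0$, a nonsingular $T\in\RR^{n\times n}$ is \emph{safe} for $B$ if $\norm{XT}_2\le1$ for every $X\in\RR^{m\times n}$ to which $B$ is $\eta$-close.
\end{definition}
Every nonsingular $T$ becomes safe after multiplication by a scalar. The first theorem therefore covers preconditioners obtained by pivoting, by an eigendecomposition, or in any other way. In this theorem the only error is the one in $B$.

\begin{theorem}[Column shifts are universal]\label{thm:univ}
Let $m\ge n$, $\eta>0$ and $0\le\theta<1$. Let $B$ be $\theta\eta$-close to some matrix, so that $\theta=0$ is allowed when $B\succeq0$.
\begin{enumerate}
\item[(a)] For every safe $T$ there is a column shift $D$ such that $B+D=R^\top R$ is positive definite, $R^{-1}$ is safe, and
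\[
\sigma_i(XR^{-1})\ge\sqrt{\frac2\pi\cdot\frac{1-\theta}{1+\theta}}\;\sigma_i(XT)\qquad\text{for all $X$ and all $i$.}
\]
For $\theta=0$, no larger constant independent of $n$ can replace $2/\pi$.
\item[(b)] If $B=X^\top X$ and $X$ has rank $n$, then the maximum of $\sigma_n(XT)$ over safe $T$ is $(1+\eta/\sigma_g(X)^2)^{-1/2}$. The maximum over safe scalar shifts is $(1+n\eta/\sigma_n(X)^2)^{-1/2}$.
\end{enumerate}
\end{theorem}

With $\eta=\eps[X]_g^2$, part (b) makes $\sqrt\eps\,\kappa_g(X)$ the benchmark for $\kappa_2(Q)$. An algorithm, however, sees only the computed $B$, from which the small singular values of $X$ have been lost. We now determine the price of this loss. In all the remaining theorems we assume
\begin{equation}\label{eq:setting}
n\ge2,\qquad m\ge\max\{n,10\},\qquad n\eps\le\tfrac1{1200},\qquad 11n\eps[X]_g^2\le s\le12n\eps[X]_g^2 ,
\end{equation}
and that no overflow or underflow occurs. Thus $s$ is essentially the shift of \cite{FGQ}.

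\begin{definition}[Numerical nullity]
\[
\nu=\nu(X)=\sum_{i=1}^n\frac{s}{\sigma_i(X)^2+s}.
\]
\end{definition}
This is a smoothed count of the singular values below $\sqrt s$, and $\nu\le n$. Algorithm~\ref{alg:one} in Section~\ref{sec:alg} starts from $D=sI$ and lowers the shifts of the columns that take part in near dependencies.

\begin{theorem}[Rounding error analysis of the column-shifted pass]\label{thm:one}
Under \eqref{eq:setting}, Algorithm~\ref{alg:one} runs to completion in working precision. It uses one Gram product and $2mn^2+O(n^3\log\log(2n))$ flops. Its output satisfies $D\preceq sI$, $\norm Q_2\le1.02$ and $[QR-X]_g\le1.04\,n^{3/2}\uu[X]_g$. If $n^{3/2}\uu\,\kappa_g(X)\le1/3$, then also
\begin{equation}\label{eq:kQ}
\kappa_2(Q)\le1.7\min\Big\{1+20\sqrt{\nu\eps}\,\kappa_g(X),\ \sqrt{1+s/\sigma_n(X)^2}\Big\}.
\end{equation}
\end{theorem}

Algorithm~\ref{alg:three} uses the shift again, to choose the vectors whose Gram matrix is formed in the second pass. Two of its steps, of cost $O(n^3)$, use a unit roundoff $\uu_h\le\min\{\uu,\eps/n^3\}$. Working precision suffices for them if $m\ge n^3$, and $\uu_h=\uu^2$ always suffices.

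\begin{theorem}[Rounding error analysis of the three-pass algorithm]\label{thm:three}
There are absolute constants $c,C>0$ with the following property. Assume \eqref{eq:setting}, $m\ge n^{3/2}$, $\uu_h\le\min\{\uu,\eps/n^3\}$ and
\begin{equation}\label{eq:new}
\delta:=\sqrt{n\eps}+\sqrt\nu\,\eps\,\kappa_g(X)\le c .
\end{equation}
Then Algorithm~\ref{alg:three} runs to completion, with three Gram products and $10mn^2+O(n^3\log\log(2n))$ flops. The matrix $Q_1$ obtained after two passes has $\kappa_2(Q_1)\le1+C\delta$, and the output satisfies
\[
\norm{Q_2^\top Q_2-I}_F\le Cn\eps,\qquad \norm{Q_2R_3-X}_F\le Cn^2\uu\norm X_2 .
\]
\end{theorem}

These errors have the same order as those in \cite{FGQ}. By \eqref{eq:compare}, the quantity $\sqrt\nu\,\eps\kappa_g$ is smaller than the left side of \eqref{eq:old} by a factor between $\sqrt{n/\nu}$ and $n/\sqrt\nu$. For bounded $\nu$, the range reaches matrices within relative distance $O(\eps)$ of rank deficiency. Table~\ref{tab:compare} collects the bounds. The last theorem shows that the factor $\sqrt\nu$ cannot be removed.

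\begin{table}[t]
\centering
\caption{Comparison of the shifts for ill-conditioned $X$, without absolute constants. The last entry assumes the hypotheses of Theorem~\ref{thm:three}.}\label{tab:compare}
\smallskip
\begin{tabular}{||c c c||}
\hline
Shift & Bound for $\kappa_2(Q)$ & Must be small for three passes\\
\hline
$11n\eps\norm X_2^2I$ \cite{Fukaya} & $\sqrt{n\eps}\,\kappa_2$ & $n\eps\kappa_2$\\
$11n\eps[X]_g^2I$ \cite{FGQ} & $\sqrt{n\eps}\,p\kappa_2$ & $n\eps p\kappa_2$\\
Column shift & $\min\{\sqrt{\nu\eps}\,\kappa_g,\sqrt{n\eps}\,p\kappa_2\}$ & $\sqrt\nu\,\eps\kappa_g$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume \eqref{eq:setting}, and let $k$ be an integer with $\max\{2,13n^2\eps\}\le k<n$.
\begin{enumerate}
\item[(a)] Let $m>2n$. Let $B=fl(X^\top X)$ be summed row by row in binary arithmetic with rounding to nearest, and let the nonsingular $T$ be any function of $B$. For every power of two $\sigma\le\frac14\sqrt{u_k}$, where $u_k=\uu/k$, there is a floating-point $X$ with
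\[
\nu(X)\le2k,\qquad 2/\sigma\le\kappa_g(X)\le3/\sigma,\qquad \kappa_2(XT)\ge\tfrac1{30}\sqrt{k\eps}\,\kappa_g(X).
\]
\item[(b)] Let $N\ge n$, $\ell=\ln(16N/k)$, $k\ge16\ell$ and $K\ge1$. Consider a deterministic method that receives a Gram matrix of $X$, chooses $U\in\RR^{n\times N}$, receives a Gram matrix of $XU$, and returns a nonsingular $T$. There are a matrix $X$ and errors in the two Gram matrices, both within the bound \eqref{eq:gram}, such that
\[
\nu(X)\le2k,\qquad \sqrt k\,\eps\,\kappa_g(X)\le26K^2\ell,\qquad \kappa_2(XT)\ge K .
\]
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:three} uses $N=2n$, and then $\ell$ is bounded when $k$ is proportional to $n$. The restriction $k\ge13n^2\eps$ is mild, since Jensen's inequality gives $\nu\ge ns/([X]_g^2+s)\ge10n^2\eps$ for every $X$.

Several of our tools are borrowed. Sign vectors characterize the definiteness of interval matrices \cite{Rohn}. The constant $\pi/2$ is that of the little Grothendieck inequality \cite{Pisier,Nesterov}, which Ben-Tal and Nemirovski \cite{BTN} connected with interval matrix inequalities and Tropp \cite{Tropp} used for column selection. Theorem~\ref{thm:univ} is an application of that inequality. Our shifts are reciprocals of regularized and capped $\ell_1$ Lewis weights \cite{Lewis}, and their iteration adapts the one of Cohen and Peng \cite{CP}. To our knowledge, the use of these weights as shifts, the construction of the second pass and the lower bounds are new.

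\subsection{Outline and notation}
Section~\ref{sec:prelim} collects preliminary lemmas, and Section~\ref{sec:prop} treats $\kappa_g$. Section~\ref{sec:main} gives the algorithms and proves the theorems. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

We write $A_j$ for the $j$-th column of $A$, $A^+$ for its pseudoinverse, $\preceq$ for the semidefinite order and $\one$ for a vector of ones. Inequalities involving $|A|$ hold entrywise. Constants in $O(\cdot)$ are absolute, and flop counts omit terms of order $mn$.

\section{Preliminary lemmas}\label{sec:prelim}

\begin{lemma}[Standard rounding errors {\cite[Chapters 3, 8, 10]{Higham}}]\label{lem:std}
A product with inner dimension $k$ satisfies $|fl(AB)-AB|\le\gamma_k|A||B|$. The computed solution of a triangular system with matrix $R$ of order $n$ is exact for some $R+\Delta$ with $|\Delta|\le\gamma_n|R|$. If Cholesky factorization of $A$ runs to completion, then $|R^\top R-A|\le\gamma_{n+1}|R^\top||R|$ and $\norm{R_j}_2^2\le a_{jj}/(1-\gamma_{n+1})$.
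\end{lemma}

The next lemma is a $1$-norm form of Demmel's criterion \cite{Demmel}.

\begin{lemma}[Completion of Cholesky factorization]\label{lem:chol}
Let $A$ be symmetric with positive diagonal, let $\gamma_{n+1}<1$, and put $\eta_0=\gamma_{n+1}\max_ja_{jj}/(1-\gamma_{n+1})$. If $x^\top Ax>\eta_0\norm x_1^2$ for all $x\ne0$, then floating-point Cholesky factorization runs to completion and $|R^\top R-A|\le\eta_0$.
\end{lemma}
\begin{proof}
Suppose that pivot $k\ge2$ is the first nonpositive one. Let $\hat R$ be the computed factor of order $k-1$, and let $r$ be the computed part of column $k$. The error bound for the pivot \cite[Lemma 8.4]{Higham} gives $a_{kk}\le(1+\gamma_k)\norm r_2^2$. Put $t=\min\{1,\sqrt{a_{kk}}/\norm r_2\}$.

Let $A'$ be the leading block of $A$ of order $k$, with the off-diagonal entries of its last row and column multiplied by $t$. By Lemma~\ref{lem:std}, $A'$ is $\eta_0$-close to $[\hat R,\,tr]$. The latter matrix has a null vector $x\ne0$, so $x^\top A'x\le\eta_0\norm x_1^2$. But $x^\top A'x$ is a convex combination of the values of the form of $A$ at $(x_1,\dots,x_{k-1},\pm x_k,0,\dots,0)$. This contradicts the hypothesis. The bound on $R^\top R-A$ follows from Lemma~\ref{lem:std}.
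\end{proof}

\begin{lemma}[The little Grothendieck inequality \cite{Nesterov,AN,Pisier}]\label{lem:groth}
For $A\succeq0$ let $q(A)=\max_{z\in\{\pm1\}^n}z^\top Az$ and
\[
q^*(A)=\max_{\norm{v_i}_2=1}\sum_{i,j}a_{ij}v_i^\top v_j=\min\{\tr\Gamma:\ \Gamma\text{ diagonal},\ \Gamma\succeq A\},
\]
where the equality is semidefinite duality. Then $q^*(A)\le\frac\pi2q(A)$. The supremum of $q^*(A)/q(A)$ over nonzero $A\succeq0$ of all orders is $\pi/2$.
\end{lemma}

The last lemma is a standard argument going back to Gluskin \cite{Gluskin}.

\begin{lemma}[A direction nearly orthogonal to given vectors]\label{lem:flat}
Let $N\ge k$ and $\ell=\ln(16N/k)$. For any set of at most $2N$ vectors in $\RR^k$, there is a unit vector $w$ with $(w^\top v)^2\le(8\ell/k)\norm v_2^2$ for every $v$ in the set.
\end{lemma}
\begin{proof}
Let $\zeta\in\RR^k$ be standard Gaussian. \v{S}id\'ak's inequality \cite{Sidak} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $(\zeta^\top v)^2\le2\ell\norm v_2^2$ holds for all the given $v$ with probability at least $(1-e^{-\ell})^{2N}\ge e^{-k/4}$. Chernoff's bound gives $\Pr(\norm\zeta_2^2\le k/4)\le(e^{3/4}/4)^{k/2}<e^{-k/4}$. So some $\zeta$ lies in all the slabs and has $\norm\zeta_2^2>k/4$. Take $w=\zeta/\norm\zeta_2$.
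\end{proof}

\section{Some properties of $\kappa_g$ and of column shifts}\label{sec:prop}
The triangle inequality gives $\norm{Ax}_2\le[A]_g\norm x_1$, which we use throughout.

\begin{lemma}[Characterizations of $\sigma_g$]\label{lem:sg}
If $X$ has rank $n$, then
\[
\sigma_g(X)=\min\{[\Delta]_g:\operatorname{rank}(X+\Delta)<n\}=q\big((X^\top X)^{-1}\big)^{-1/2},
\]
and \eqref{eq:compare} holds.
\end{lemma}
\begin{proof}
If $(X+\Delta)x=0$, then $\norm{Xx}_2\le[\Delta]_g\norm x_1$. For a minimizing $x$, equality holds with $\Delta=-Xxz^\top/\norm x_1$, where $z$ is a sign vector with $z^\top x=\norm x_1$. The second formula follows from $\norm x_1=\max_zz^\top x$ and $\max_x(z^\top x)^2/\norm{Xx}_2^2=z^\top(X^\top X)^{-1}z$. Finally, $\norm x_2\le\norm x_1\le\sqrt n\norm x_2$ gives \eqref{eq:compare}.
\end{proof}

\begin{lemma}[The errors that a column shift absorbs]\label{lem:absorb}
Let $D$ be a column shift and $\alpha=\sum_j\eta/d_j$. If $E$ is symmetric and $|E|\le\eta$, then
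\[
|x^\top Ex|\le\eta\norm x_1^2\le\alpha\,x^\top Dx\qquad\text{for all }x .
\]
Conversely, if $D\succeq\eta\one\one^\top$, then $\alpha\le1$.
\end{lemma}
\begin{proof}
The second inequality is Cauchy--Schwarz. For the converse take $x=D^{-1}\one$.
\end{proof}

Only the harmonic mean of the $d_j$ must therefore be as large as $n\eta$. Individual shifts can be of order $\eta$.

\section{Theoretical analysis of column shifts}\label{sec:main}

\subsection{Settings and assumptions}
Throughout this section $G=X^\top X$, $g=[X]_g$ and $\kappa_g=\kappa_g(X)$. Except in the proof of Theorem~\ref{thm:univ}, we assume \eqref{eq:setting} and put $\eta=s/(10n)$. Then
\[
1.1\eps g^2\le\eta\le1.2\eps g^2,\qquad s\le g^2/100,\qquad 2n\uu\le\eps\le1/2400 .
\]
For a positive vector $d$ with $D=\diag(d)$, define
\[
\alpha(d)=\sum_j\eta/d_j,\qquad h_j(d)=\big((G+D)^{-1}\big)_{jj}.
\]
We call $d$ \emph{admissible} if $D\preceq sI$ and $\alpha(d)\le0.32$. Whenever $D\preceq sI$,
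\begin{equation}\label{eq:trace}
\sum_jd_jh_j(d)=n-\tr G(G+D)^{-1}\le n-\tr G(G+sI)^{-1}=\nu .
\end{equation}

\subsection{Algorithms}\label{sec:alg}
The loop in Algorithm~\ref{alg:one} uses only $B$. The value $s=11.5\,n\eps\max_jb_{jj}$ satisfies \eqref{eq:setting}.

\begin{algorithm}[H]
\caption{$[Q,R,D,\mu]=\mbox{CSCholeskyQR}(X)$}\label{alg:one}
\begin{algorithmic}[1]
\STATE $B=X^\top X$, and $D=sI$ with $s$ as in \eqref{eq:setting}
\FOR{$i=1,\dots,\lceil\log_2\log_2(2n)\rceil$}
\STATE $R=\mbox{Cholesky}(B+D)$, and $\hat h_j=\norm{R^{-\top}e_j}_2^2$ for all $j$
\STATE if $i=1$, set $\bar h=(\hat h_1+\dots+\hat h_n)/n$
\STATE $d_j=s\min\{1,(\bar h/\hat h_j)^{1/2}\}$ for all $j$
\ENDFOR
\STATE $R=\mbox{Cholesky}(B+D)$, \ $Q=XR^{-1}$, \ $\mu=s\bar h$
\end{algorithmic}
\end{algorithm}

From the output define
\begin{equation}\label{eq:ZL}
W=\mu^{-1/2}R^{-\top}D^{1/2},\qquad Z=[\,I,\ W\,],\qquad L=(1+\mu)Z^+-\mu\begin{bmatrix}I\\0\end{bmatrix}.
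\end{equation}
Since $ZL=I$, we have $Q^\top Q=L^\top(QZ)^\top(QZ)L$. Algorithm~\ref{alg:three} evaluates $Q^\top Q$ by this formula, which keeps the error small in the directions where $Q$ is small. The matrix $Z^+=Z^\top(I+WW^\top)^{-1}$ is computed by Cholesky factorization and substitution.

\begin{algorithm}[H]
\caption{$[Q_2,R_3]=\mbox{CSCholeskyQR3}(X)$}\label{alg:three}
\begin{algorithmic}[1]
\STATE $[Q,R,D,\mu]=\mbox{CSCholeskyQR}(X)$
\STATE compute $W$ and $L$ in precision $\uu_h$, then round $W$ to working precision
\STATE $P=[\,Q,\ QW\,]$, \ $H=P^\top P$
\STATE compute $R_1=\mbox{Cholesky}(L^\top HL)$ in precision $\uu_h$, then round $R_1$ to working precision
\STATE $Q_1=QR_1^{-1}$
\STATE $[Q_2,R_2]=\mbox{CholeskyQR}(Q_1)$, \ $R_3=R_2(R_1R)$
\end{algorithmic}
\end{algorithm}

As $W$ is triangular, lines 1, 3, 5 and 6 contribute $2$, $5$, $1$ and $2$ times $mn^2$ flops, respectively.

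\subsection{Lemmas for the proofs}

\begin{lemma}[One factorization]\label{lem:fact}
Let $d$ be admissible and $\alpha=\alpha(d)$. Then Cholesky factorization of $fl(B+D)$ runs to completion, and
\begin{equation}\label{eq:RR}
R^\top R=G+D+E,\qquad |E|\le\eta,\qquad-\alpha D\preceq E\preceq\alpha D,\qquad [R]_g\le1.01g .
\end{equation}
If $|\Delta|\le\gamma_n|R|$, then
\begin{equation}\label{eq:xi}
\norm{\Delta R^{-1}}_2\le0.682\,n\uu/\sqrt\eps\le0.341\sqrt\eps\le0.007 .
\end{equation}
The computed diagonal entries satisfy
\begin{equation}\label{eq:h}
\frac{h_j(d)}{1.02(1+\alpha)}\le\hat h_j\le\frac{1.02\,h_j(d)}{1-\alpha},
\end{equation}
even when the roundings in lines 4 and 5 of Algorithm~\ref{alg:one} are counted as errors in $\hat h_j$.
\end{lemma}
\begin{proof}
The matrix $A=fl(B+D)$ has diagonal at most $1.011g^2$, and $|A-G-D|\le\eta_1:=(1.001m+1.011)\uu g^2$. The number $\eta_0$ of Lemma~\ref{lem:chol} is at most $1.013(n+1)\uu g^2$. Since $m\ge10$, we have $\eta_0+\eta_1\le1.1\eps g^2\le\eta$. Lemma~\ref{lem:absorb} gives $x^\top Dx\ge3\eta\norm x_1^2$, so $x^\top Ax\ge2\eta\norm x_1^2$. Lemmas~\ref{lem:std}, \ref{lem:chol} and \ref{lem:absorb} now give completion and \eqref{eq:RR}.

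In the same way $\norm{Rx}_2^2\ge2\eta\norm x_1^2$, while $\norm{\Delta x}_2\le1.01\gamma_ng\norm x_1$. This proves \eqref{eq:xi}.

By \eqref{eq:RR}, $\norm{R^{-\top}e_j}_2^2$ lies between $h_j(d)/(1+\alpha)$ and $h_j(d)/(1-\alpha)$. Substitution returns $(I+\Delta R^{-1})^{-\top}R^{-\top}e_j$, which changes the squared norm by a factor of at most $0.993^{-2}<1.015$. The remaining roundings contribute a relative error of at most $\gamma_{2n+6}<0.001$.
\end{proof}

\begin{lemma}[The computed shift]\label{lem:shift}
Every shift formed in Algorithm~\ref{alg:one} is admissible. The output satisfies $0.88\,\nu/n\le\mu\le1.14\,\nu/n$ and
\begin{equation}\label{eq:key}
[R^{-\top}D]_g\le15\sqrt{\nu\eps}\,g .
\end{equation}
\end{lemma}
\begin{proof}
The initial shift has $\alpha=0.1$ and $\sum_jh_j=\nu/s$. Put $\beta=s^2\bar h$. By \eqref{eq:h},
\begin{equation}\label{eq:beta}
\frac{s\nu}{1.122\,n}\le\beta\le1.134\,\frac{s\nu}n ,
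\end{equation}
which gives the bounds on $\mu$.

Define $\Phi(d)_j=\min\{s,(\beta/h_j(d))^{1/2}\}$ for positive $d$. If $d\le\rho d'$ with $\rho\ge1$, then $G+D\preceq\rho(G+D')$, and so
\begin{equation}\label{eq:mono}
h_j(d')\le\rho\,h_j(d).
\end{equation}
Hence $\Phi$ contracts the metric $\max_j|\ln d_j-\ln d_j'|$ by a factor $1/2$. It has a fixed point $d^*$, and we write $h_j^*=h_j(d^*)$. For every $j$ we have $(d_j^*)^2h_j^*\le\beta$, and either $d_j^*=s$ or $1/d_j^*=d_j^*h_j^*/\beta$. By \eqref{eq:trace} and \eqref{eq:beta},
\[
\alpha(d^*)\le n\eta/s+\nu\eta/\beta\le0.2122 .
\]
In particular $s\le2.122\,n\,d_j^*$ for all $j$.

We claim that the computed shift $d$ after $i$ updates satisfies
\begin{equation}\label{eq:inv}
d^*/1.5\le d\le\rho_id^*,\qquad\rho_i=1.35\,(2n)^{2^{-i}} .
\end{equation}
This holds for $i=0$. If it holds for $i$, then $\alpha(d)\le1.5\cdot0.2122<0.32$, so $d$ is admissible. By \eqref{eq:h}, $h_j(d)/1.35\le\hat h_j\le1.5\,h_j(d)$. With \eqref{eq:mono} we get
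\[
h_j^*/(1.35\rho_i)\le\hat h_j\le1.5^2h_j^* .
\]
The new shift $\min\{s,(\beta/\hat h_j)^{1/2}\}$ therefore lies between $d_j^*/1.5$ and $\sqrt{1.35\rho_i}\,d_j^*=\rho_{i+1}d_j^*$. This proves the claim.

At the end of the loop $\rho_i\le2.7$. By \eqref{eq:RR}, \eqref{eq:mono}, \eqref{eq:inv} and \eqref{eq:beta},
\[
d_j^2\norm{R^{-\top}e_j}_2^2\le\frac{d_j^2h_j(d)}{0.68}\le\frac{2.7^2\cdot1.5}{0.68}\,\beta\le225\,\nu\eps g^2 .\qedhere
\]
\end{proof}

By \eqref{eq:gram}, the Gram error of $QZ$ acts on a vector $v\in\RR^{2n}$ through the weighted $1$-norm
\[
\phi(v)=\sum_{j=1}^{2n}\norm{Z_j}_2\,|v_j| .
\]
The next lemma shows that the second pass costs no further factor of $\sqrt\nu$.

\begin{lemma}[Coefficients in the second pass]\label{lem:frame}
The exact matrices in \eqref{eq:ZL} satisfy $\norm Z_F^2\le3n$ and $\norm L_2\le4$. For every $x\in\RR^n$,
\[
\phi(LRx)\le\sqrt{3n}\,\norm{Xx}_2+18\sqrt{\nu\eps}\,g\norm x_1 .
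\]
\end{lemma}
\begin{proof}
By \eqref{eq:RR} and \eqref{eq:trace}, $\norm W_F^2\le\nu/(0.68\mu)\le2n$. Since $ZZ^\top\succeq I$, we have $\norm L_2\le1+2\mu\le4$.

Put $y=Rx$ and $f=y-\mu WW^\top y=(1+\mu)y-\mu ZZ^\top y$. Then $Z^+f=(1+\mu)Z^+y-\mu Z^\top y$, so
\begin{equation}\label{eq:split}
Ly=Z^+f+\begin{bmatrix}0\\ \mu W^\top y\end{bmatrix}.
\end{equation}
For the second term, $\mu\norm{W_j}_2|W_j^\top y|=d_j\norm{R^{-\top}e_j}_2|x_j|$. By \eqref{eq:key}, its $\phi$-norm is at most $15\sqrt{\nu\eps}\,g\norm x_1$.

For the first term, \eqref{eq:RR} gives
\[
f=R^{-\top}(G+E)x=Z\begin{bmatrix}R^{-\top}Gx\\ \sqrt\mu\,D^{-1/2}Ex\end{bmatrix}.
\]
Here $\norm{R^{-\top}Gx}_2\le\norm{Xx}_2$ because $G\preceq R^\top R$. Also $\norm{D^{-1/2}Ex}_2^2\le\alpha(d)\eta\norm x_1^2$. Since $Z^+f$ is the shortest solution of $Zv=f$,
\[
\phi(Z^+f)\le\norm Z_F\norm{Z^+f}_2\le\sqrt{3n}\,\big(\norm{Xx}_2+\sqrt{\mu\eta}\,\norm x_1\big).
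\]
Finally $\sqrt{3n\mu\eta}\le3\sqrt{\nu\eps}\,g$. Adding the two terms of \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}
\begin{proof}
Put $M=(TT^\top)^{-1}$. Then $T$ is safe exactly when $X^\top X\preceq M$ for all $X$ to which $B$ is $\eta$-close.

Let $G_0\succeq0$ satisfy $|B-G_0|\le\theta\eta$, and let $T$ be safe. For each sign vector $z$, the matrix $G_0+(1-\theta)\eta zz^\top$ is the Gram matrix of such an $X$. Thus $S=M-G_0$ satisfies
\begin{equation}\label{eq:S}
S\succeq(1-\theta)\eta\,zz^\top\ \text{ for all }z,\qquad\text{that is,}\qquad x^\top Sx\ge(1-\theta)\eta\norm x_1^2\ \text{ for all }x .
\end{equation}
So $S\succ0$, and $A=(1-\theta)\eta S^{-1}$ has $q(A)\le1$. Lemma~\ref{lem:groth} gives a diagonal $\Gamma\succeq A$ with $\tr\Gamma\le\pi/2$. Set $D=\frac\pi2\eta\,\Gamma^{-1}$. Then $\sum_j\eta/d_j\le1$ and $\frac2\pi(1-\theta)D\preceq S$. By Lemma~\ref{lem:absorb}, $X^\top X\preceq B+D$ whenever $B$ is $\eta$-close to $X$, and
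\[
0\prec G_0+(1-\theta)D\preceq B+D\preceq G_0+(1+\theta)D\preceq\frac\pi2\cdot\frac{1+\theta}{1-\theta}\,M .
\]
Comparing the eigenvalues of $X(B+D)^{-1}X^\top$ and $XM^{-1}X^\top$ gives the inequality in (a).

For (b), take $G_0=G$ and $\theta=0$. By \eqref{eq:S},
\[
\sigma_n(XT)^{-2}=\max_{x\ne0}\frac{x^\top Mx}{\norm{Xx}_2^2}\ge1+\frac\eta{\sigma_g(X)^2}.
\]
The choice $M=(1+\eta/\sigma_g(X)^2)G$ is safe and gives equality. By Lemma~\ref{lem:absorb}, a scalar shift is safe exactly when it is at least $n\eta$. This gives the second value.

It remains to prove sharpness in (a). Choose $A\succeq0$ with $q^*(A)/q(A)$ close to $\pi/2$. Replacing $A$ by $\left[\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right]$ multiplies $q$ by $4$ and $q^*$ by at least $4$, and it makes $A\one=0$. After a small perturbation, the null space of $A$ is spanned by $\one$.

Let $B=\one\one^\top$ and $G=B+tA^+$. For small $t>0$, $B$ is $\eta$-close to $X$. The matrix $M=B+\eta\,q(G^{-1})G$ is safe by Lemma~\ref{lem:sg}, and it gives $\sigma_n(XT)^{-2}\le1+\eta\,q(G^{-1})$. Any safe column shift has $\tr D^{-1}\le1/\eta$ by Lemma~\ref{lem:absorb}. With $\lambda=\sigma_n(XR^{-1})^{-2}$ we have $D\preceq\lambda G$, so $G^{-1}\preceq\lambda D^{-1}$ and $\lambda\ge\eta\,q^*(G^{-1})$. As $t\to0$ we have $tG^{-1}\to A$, and the ratio of the two bounds tends to $q^*(A)/q(A)$.
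\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
Lemmas~\ref{lem:fact} and~\ref{lem:shift} give completion and $D\preceq sI$. By \eqref{eq:RR}, $\norm{XR^{-1}}_2\le1$. Row $i$ of $Q$ equals row $i$ of $XR^{-1}$ times $(I+\Delta_iR^{-1})^{-1}$, where $|\Delta_i|\le\gamma_n|R|$. Hence \eqref{eq:xi} gives $\norm{Q-XR^{-1}}_F\le0.35\sqrt{n\eps}$, and so $\norm Q_2\le1.02$. Moreover $|QR-X|\le\gamma_n|Q||R|$, which gives
\[
[QR-X]_g\le\gamma_n\norm Q_F[R]_g\le1.04\,n^{3/2}\uu g .
\]
If $n^{3/2}\uu\kappa_g\le1/3$, it follows that
\begin{equation}\label{eq:QRx}
\norm{QRx}_2\ge\norm{Xx}_2-1.04\,n^{3/2}\uu g\norm x_1\ge0.65\norm{Xx}_2 .
\end{equation}

We now bound $\norm{Rx}_2$. By \eqref{eq:key},
\[
x^\top Dx=(R^{-\top}Dx)^\top Rx\le15\sqrt{\nu\eps}\,g\norm x_1\norm{Rx}_2 .
\]
Insert this in $\norm{Rx}_2^2\le\norm{Xx}_2^2+1.32\,x^\top Dx$, and use $\norm{Xx}_2\le\norm{Rx}_2$. The result is
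\begin{equation}\label{eq:Rx}
\norm{Rx}_2\le\norm{Xx}_2+20\sqrt{\nu\eps}\,g\norm x_1\le(1+20\sqrt{\nu\eps}\,\kappa_g)\norm{Xx}_2 .
\end{equation}
We also have $\norm{Rx}_2^2\le\norm{Xx}_2^2+1.1s\norm x_2^2$, because $\norm E_2\le n\eta=s/10$. Together with \eqref{eq:QRx}, these two estimates bound $\sigma_n(Q)$ from below. Since $1.02\sqrt{1.1}/0.65<1.7$, we obtain \eqref{eq:kQ}.
\end{proof}

\begin{remark}
By \eqref{eq:compare}, the condition on $\kappa_2(X)$ in Lemma~\ref{lem:FGQ} implies $n^{3/2}\uu\kappa_g\le1/3$. For the same $s$, the bound \eqref{eq:kQ} is then the smaller one. Algorithm~\ref{alg:one} can also be followed by plain CholeskyQR2. This costs $6mn^2$ leading flops, all in working precision, and enlarges the range \eqref{eq:old} by a factor of order up to $\sqrt n$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:three}}
\begin{proof}
We take $c$ small enough for the finitely many estimates below. Since $m\ge n^{3/2}$, we have $n^{3/2}\uu\le\eps$ and $n^2\uu\le\sqrt\eps$.

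\emph{The first pass.} If $\eps\kappa_g^2\le1$, then $\eps\kappa_g\le\sqrt\eps\le\delta$. Otherwise $\sigma_n(X)^2\le n\sigma_g(X)^2\le s$, so $\nu\ge1/2$ and $\eps\kappa_g\le\sqrt2\,\delta$. In both cases $n^{3/2}\uu\kappa_g\le1/3$. Applying \eqref{eq:QRx}, \eqref{eq:Rx} and Lemma~\ref{lem:frame} to $x=R^{-1}y$ gives
\begin{equation}\label{eq:both}
\sqrt\eps\,\big(\norm y_2+\phi(Ly)\big)=O(\delta)\norm{Qy}_2\qquad\text{for all }y .
\end{equation}

\emph{The computed $\hat W$ and $\hat L$.} Use \eqref{eq:xi} with $\uu_h$ in place of $\uu$. Each column of $\hat W$ has relative error $O(n\uu_h/\sqrt\eps)=O(\sqrt\eps/n^2)$. The singular values of $Z$ and of $\hat Z=[I,\hat W]$ are at least $1$. For matrices of equal rank, $\norm{\hat Z^+-Z^+}_2\le2\norm{\hat Z^+}_2\norm{Z^+}_2\norm{\hat Z-Z}_2$ \cite{Wedin}. Hence $\norm{\hat Z^+-Z^+}_2=O(\sqrt\eps/n^{3/2})$.

Each row of $\hat Z^+$ is found by solving a system with the matrix $I+\hat W\hat W^\top\succeq I$, whose trace is $O(n)$. By Lemmas~\ref{lem:std} and~\ref{lem:chol}, the factorization succeeds and the backward error has norm $O(n^2\uu_h)$. So each row has relative error $O(n^2\uu_h)$, and the total error has Frobenius norm $O(n^{5/2}\uu_h)$. Therefore
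\begin{equation}\label{eq:dL}
\norm{\hat L-L}_2=O(\sqrt{\eps/n}).
\end{equation}
Rounding $\hat W$ and multiplying by $Q$ add an error $O(n^{3/2}\uu)\norm{W_j}_2$ to column $j$ of $QW$. Thus
\begin{equation}\label{eq:dP}
\norm{P_j-QZ_j}_2=O(\sqrt\eps)\norm{Z_j}_2,\qquad\norm{P_j}_2=O(1)\norm{Z_j}_2 .
\end{equation}

\emph{The second Gram matrix.} Fix $y$ and put $v=\hat Ly$. By \eqref{eq:dL} and $\norm Z_F\le\sqrt{3n}$, we have $\phi(v)\le\phi(Ly)+O(\sqrt\eps)\norm y_2$. So \eqref{eq:both} also holds with $\phi(v)$ in place of $\phi(Ly)$. Since $ZL=I$,
\[
Pv-Qy=(P-QZ)v+QZ(\hat L-L)y .
\]
By \eqref{eq:both}--\eqref{eq:dP}, this vector has norm $O(\delta)\norm{Qy}_2$. By \eqref{eq:gram} and \eqref{eq:dP},
\[
\big|v^\top Hv-\norm{Pv}_2^2\big|=O(\eps)\,\phi(v)^2=O(\delta^2)\norm{Qy}_2^2 .
\]
Let $B_1$ be the symmetric matrix defined by the computed upper triangle of $\hat L^\top H\hat L$. The error of this product has norm $O(n\uu_h)\norm{\hat L}_F^2\norm H_F=O(n^3\uu_h)=O(\eps)$. Using \eqref{eq:both} again,
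\begin{equation}\label{eq:B1}
y^\top B_1y=(1+O(\delta))\norm{Qy}_2^2\qquad\text{for all }y .
\end{equation}

\emph{The second factor.} For $B_1$, Lemma~\ref{lem:chol} has $\eta_0=O(n\uu_h)$, and $\eta_0\norm y_1^2=O(\eps)\norm y_2^2=O(\delta^2)\norm{Qy}_2^2$. So the factorization succeeds, and \eqref{eq:B1} holds for $R_1^\top R_1$ as well. Rounding $R_1$ changes it by $O(\sqrt n\,\uu)=O(\sqrt\eps)$ in norm. Consequently
\[
\norm{R_1y}_2=(1+O(\delta))\norm{Qy}_2,\qquad\norm{R_1}_2=O(1),\qquad\norm{R_1^{-1}}_2=O(\delta/\sqrt\eps).
\]
Lemma~\ref{lem:std} gives $\norm{Q_1R_1-Q}_F=O(n^2\uu)\norm{Q_1}_2$. As $n^2\uu\le\sqrt\eps$, we get $\norm{Q_1-QR_1^{-1}}_2=O(\delta)\norm{Q_1}_2$. Hence all singular values of $Q_1$ are $1+O(\delta)$.

\emph{The last pass.} Since $n\eps\le\delta^2$, Lemma~\ref{lem:chol} applies to $fl(Q_1^\top Q_1)$ and gives $\norm{R_2^\top R_2-Q_1^\top Q_1}_F=O(n\eps)$. So $R_2$ and $R_2^{-1}$ have norm $O(1)$. From $\norm{Q_2R_2-Q_1}_F=O(n^2\uu)\norm{Q_2}_2$ we obtain $\norm{Q_2}_2=O(1)$, and then $\norm{Q_2^\top Q_2-I}_F=O(n\eps)$. Finally,
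\[
Q_2R_3-X=Q_2(R_3-R_2R_1R)+(Q_2R_2-Q_1)R_1R+(Q_1R_1-Q)R+(QR-X).
\]
We have $\norm R_2\le1.01\norm X_2$. By Lemma~\ref{lem:std} and Theorem~\ref{thm:one}, each of the four terms has Frobenius norm $O(n^2\uu)\norm X_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $B_0=\one\one^\top\oplus I_{n-k-1}$, where $\one\in\RR^{k+1}$. Its null space has dimension $k$. All the matrices constructed below have $G\succeq B_0$ and $g^2\le13/12$. They have $n-k$ singular values of size at least $1$, so $\nu\le k+ns\le k+13n^2\eps\le2k$.

(a) Let $\omega$ be a power of two with $\uu/16\le\omega^2\le\uu/4$. Choose $i\in\{1,\dots,k\}$ and $z\in\RR^k$ with $z_i=0$ and all other entries $\pm1$. Let $\Sigma$ be diagonal of order $k$, with $\sigma$ in position $i$ and $\omega$ elsewhere. Define
\[
X=\begin{bmatrix}1&\one^\top&0\\0&\Sigma&0\\0&0&I\\0&\omega\one z^\top&0\end{bmatrix},
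\]
where the block rows have heights $1$, $k$, $n-k-1$ and $m-n$. Every inner product among the first $k+1$ columns starts with the term $1$. All later terms have modulus at most $\uu/4$ and are lost in rounding. The other inner products are exact. So the computed Gram matrix is $B_0$, and $T$ does not depend on $i$ or $z$.

For $x=(x_0,\xi,x')$ we have $\norm x_1\le|x_0+\one^\top\xi|+2\norm\xi_1+\norm{x'}_1$. Since $k\sigma^2\le\omega^2$, Cauchy--Schwarz gives $\norm x_1^2\le(n+8/\sigma^2)\norm{Xx}_2^2$. With $g^2\le1+\eps$, this yields $\kappa_g\le3/\sigma$. The vector $(-1,e_i,0)$ shows that $\kappa_g\ge2/\sigma$.

Now restrict to vectors $x=(-\one^\top\xi,\xi,0)$, and write $\norm{T^{-1}x}_2^2=\xi^\top M\xi$ with $M\succ0$. Choose $i$ so that $m_{ii}$ is largest. Averaging over the signs shows that some $z$ satisfies
\[
z^\top M^{-1}z\ge\sum_{j\ne i}(M^{-1})_{jj}\ge\sum_{j\ne i}\frac1{m_{jj}}\ge\frac{k-1}{m_{ii}} .
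\]
Taking $\xi=M^{-1}z$ gives $\sigma_1(XT)^2\ge(m-n)\omega^2(k-1)/m_{ii}$. Taking $\xi=e_i$ gives $\sigma_n(XT)^2\le\sigma^2/m_{ii}$. Since $(m-n)\uu\ge\eps/3$,
\[
\kappa_2(XT)^2\ge\frac{(k-1)(m-n)\omega^2}{\sigma^2}\ge\frac k2\cdot\frac\eps{48}\cdot\frac{\kappa_g^2}9\ge\frac{k\eps\kappa_g^2}{900}.
\]

(b) Put $a=8\ell/k\le1/2$ and $\lambda=m\uu/a$, so that $\lambda\le n\eps$. Let $\Pi$ be the orthogonal projector onto the null space of $B_0$. Give the method the matrix $B_0+\lambda\Pi$, and let $U$ be its choice. By Lemma~\ref{lem:flat}, there is a unit vector $w$ in the range of $\Pi$ with
\[
w_j^2\le a\quad(1\le j\le n),\qquad (w^\top U_j)^2\le a\norm{\Pi U_j}_2^2\quad(1\le j\le N).
\]
For $0\le t\le\lambda^2/2$, let $X^{(t)}$ have the Gram matrix
\[
G_t=B_0+\lambda\Pi-(\lambda-t)ww^\top .
\]
Its columns have norm at least $1$, and the first error has entries at most $\lambda a=m\uu$. So the first answer obeys \eqref{eq:gram} for every such $t$.

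As the second answer give $U^\top G_0U$. We have $\norm{X^{(t)}U_j}_2^2\ge\lambda(1-a)\norm{\Pi U_j}_2^2\ge\frac\lambda2\norm{\Pi U_j}_2^2$. The error in entry $(i,j)$ is therefore
\[
t\,|w^\top U_i|\,|w^\top U_j|\le\frac{2ta}\lambda\norm{X^{(t)}U_i}_2\norm{X^{(t)}U_j}_2\le m\uu\,\norm{X^{(t)}U_i}_2\norm{X^{(t)}U_j}_2 .
\]
Thus both answers are valid for all these $t$, and the method returns the same $T$ for all of them.

Take $t_1=\lambda^2/2$ and $t_2=t_1/K^4$. The norms $\norm{X^{(t_1)}x}_2$ and $\norm{X^{(t_2)}x}_2$ have ratio $K^2$ at $x=w$, and they agree for $x\perp w$. Hence $\kappa_2(X^{(t_1)}T)\,\kappa_2(X^{(t_2)}T)\ge K^2$, and one of the two factors is at least $K$. The leading block of $G_t$ has order $k+1$ and smallest eigenvalue $t$. By Lemma~\ref{lem:sg}, both matrices satisfy
\[
\kappa_g^2\le(1+\lambda)\Big(\frac{k+1}{t_2}+n\Big)\le\frac{144K^4\ell^2}{k\,(m\uu)^2},
\]
where we used $k\ge16\ln16$. Since $\eps\le2.1\,m\uu$, the claim follows.
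\end{proof}

\section{Examples}\label{sec:ex}
We compare \eqref{eq:old} and \eqref{eq:new} analytically, up to absolute constants. In the first two examples $n^2\eps\le1$ and $\sigma\le n^{-1/2}$, which give $\nu=O(1)$.

\subsection{Two nearly equal columns}
Let $X=[e_1,\dots,e_{n-1},e_1+\sigma e_n]$. The arrowhead test matrix of \cite{FGQ} has the same kind of dependency. Lemma~\ref{lem:sg} gives $\sigma_g(X)^{-2}=n-1+4/\sigma^2$, so $\kappa_g$ and $p\kappa_2$ are both of order $1/\sigma$. For $\sigma\le\sqrt\eps$, the scalar shift gives $\kappa_2(Q)$ of order $\sqrt{n\eps}/\sigma$ even in exact arithmetic, while Theorem~\ref{thm:one} gives $O(\sqrt\eps/\sigma)$. Condition \eqref{eq:old} needs $\sigma$ to be at least of order $n\eps$. Condition \eqref{eq:new} needs only order $\eps$.

\subsection{One dependency among all the columns}
Let $X$ be $I-(1-\sigma)\one\one^\top/n$, padded with zero rows. Then $\sigma_g(X)=\sigma/\sqrt n$, and the two maxima in Theorem~\ref{thm:univ}(b) coincide. Nothing is gained in the first pass. The second pass still lowers the required order of $\sigma$ from $n\eps$ to $\sqrt n\,\eps$.

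\subsection{Many dependencies among all the columns}
Suppose that $\nu$ is proportional to $n$, and that the last right singular vector has $1$-norm proportional to $\sqrt n$. Then the two conditions have the same order. Theorem~\ref{thm:lower}(b), with $k=n-1$, shows that for large $n$ the order of \eqref{eq:new} at this nullity cannot be improved in the worst case.

\section{Discussion and conclusions}\label{sec:end}
Under entrywise Gram errors, a diagonal shift is as good as any safe preconditioner, up to the factor in Theorem~\ref{thm:univ}. The governing condition number is $\kappa_g$, the one that belongs to the norm $[\cdot]_g$. A suitable shift can be computed from the Gram matrix alone. It replaces the dimension in the restriction on the condition number by the square root of the numerical nullity, and Theorem~\ref{thm:lower} shows that this factor is needed.

The results have several limits. We have not evaluated the constants in Theorem~\ref{thm:three}, and we report no experiments. Algorithm~\ref{alg:three} keeps three reductions, but it uses $10mn^2$ flops instead of $6mn^2$, and its second reduction is four times larger. The lower bounds concern deterministic methods that see $X$ only through Gram matrices, so they do not apply to the methods of \cite{Terao,Balabanov,GCI}. Theorem~\ref{thm:lower}(b) allows any error within \eqref{eq:gram}, and it bounds the conditioning after two passes. It does not exclude a different third pass that succeeds from an ill-conditioned basis. It also remains open whether the range \eqref{eq:new} can be reached with a second Gram matrix of order $n$.

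\end{document}
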